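\documentclass[a4paper,11pt]{article}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{parskip}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{asmp}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\title{A Dominance approach to continuous Portfolio Optimization under a DCVaR constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an investor who maximizes expected terminal wealth in a complete market, subject to a cap on that wealth and a bound on its Deviation Conditional Value-at-Risk (DCVaR). For a fixed Rockafellar--Uryasev parameter, Lelong, Maume-Deschamps and Thevenot~\cite{LMT} showed by Lagrangian relaxation that the optimal payoff takes at most three values, and identified its multipliers in five regimes.

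We give a simpler proof of their theorem, made of one pointwise identity and the intermediate value theorem. The identity proves optimality in all five regimes at once. It also shows that the optimal payoff is unique, and uniqueness of the multipliers follows.
\end{abstract}

\section*{Introduction}

An insurer or a fund that must survive its worst scenarios needs a risk constraint that looks at the tail of its losses. Conditional Value-at-Risk (CVaR) became a practical tool for this purpose when R.T.~Rockafellar and S.~Uryasev, in 2000~\cite{RU00} and 2002~\cite{RU02}, wrote it as a minimum over one real parameter. Its centered version, the DCVaR, is one of the deviation measures studied by R.T.~Rockafellar, S.~Uryasev and M.~Zabarankin in 2006~\cite{RUZ}.

In a complete market, choosing a strategy amounts to choosing a payoff. J.~Li and M.~Xu in 2013~\cite{LX} found that, with bounded wealth, the optimal mean-CVaR payoff has at most three levels, separated by two thresholds of the state-price density. J.~Gao, K.~Zhou, D.~Li and X.~Cao in 2017~\cite{GZLC} treated lower partial moments as well, and established existence and uniqueness of the Lagrange multipliers. J.~Lelong, V.~Maume-Deschamps and W.~Thevenot in 2025~\cite{LMT} carried this analysis over to a DCVaR constraint. Later work has turned to settings without an explicit solution: discrete time in~\cite{LMT26}, and incomplete markets, by convex duality, in the paper of A.~Hu, S.~Pesenti and X.~Shi in 2026~\cite{HPS}.

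The main result of~\cite{LMT} is its Theorem~2.3, whose proof follows the scheme of~\cite{GZLC}. The sign of one multiplier is fixed by a sensitivity argument, the Lagrangian is minimized pointwise by cases, and a multiplier lemma of~\cite{GZLC} leads back to the constrained problem. Two monotonicity lemmas then determine the multipliers. The four boundary regimes are discussed one by one, and one of them is reached as a limit in which the Lagrangian degenerates.

This paper replaces these steps by a comparison of prices. Let $N$ be a three-level payoff that saturates both constraints. A competitor $M$ with no less mean and no more risk satisfies $\E[M\wedge k]\ge\E[N\wedge k]$ at each level $k$ of $N$. A one-line identity then shows that $M$ costs strictly more than $N$, unless $M=N$. No multiplier enters, so zero, infinite or equal thresholds need no special care. Since the comparison is strict, no monotonicity lemma is needed either.

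The comparison rests on two classical ideas. A payoff that decreases with the state-price density is the cheapest among those that dominate it at second order. This form of the Hardy--Littlewood rearrangement principle goes back to P.~Dybvig in 1988~\cite{Dy}; see also R.-A.~Dana in 2005~\cite{Da} and~\cite[Section~5]{BS}. Dominance over a discrete benchmark need only be tested at the values of the benchmark, as observed by D.~Dentcheva and A.~Ruszczy\'nski in 2003~\cite{DR}. Our contribution is to notice that the DCVaR problem supplies exactly these tests, and to obtain the price comparison and its equality case from a single identity. None of these results is invoked in the proof. The search for the thresholds along the budget constraint is retained from~\cite{LX,GZLC,LMT}, but only continuity is now required.

Section~\ref{sec:settings} recalls the model. Section~\ref{sec:resolution} states the comparison result and the main theorem. Section~\ref{sec:bs} recovers the explicit strategy of~\cite[Theorem~3.4]{LMT} for deterministic coefficients, and Section~\ref{sec:summary} discusses the scope of the method. Appendices~\ref{app:comparison} and~\ref{app:main} contain the whole proof of the main theorem. Appendix~\ref{app:replication} records the standard replication argument.

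\section{Problem settings}\label{sec:settings}

We work in the market of~\cite{LMT}. Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$, with completed natural filtration $(\cF_t)$. A risk-free asset and $n$ risky assets, with positive initial prices, follow
\[
dS^0_t=r_tS^0_t\,dt,\qquad
dS^i_t=S^i_t\Big(\mu^i_t\,dt+\sum_{j=1}^n\sigma^{ij}_t\,dW^j_t\Big).
\]
The coefficients are bounded and adapted, and $\sigma_t\sigma_t^\top\succ\epsilon I$ for a constant $\epsilon>0$. Put $b^i_t=\mu^i_t-r_t$. A strategy $\beta$ lists the numbers of risky shares held, and belongs to the space $\HH^2$ of adapted processes with $\E\int_0^T|\beta_t|^2dt<\infty$. Writing $\odot$ for the componentwise product, its wealth solves
\begin{equation}\label{eq:wealth}
dV_t=r_tV_t\,dt+(\beta_t\odot S_t)^\top(b_t\,dt+\sigma_t\,dW_t),\qquad V_0=w_0 .
\end{equation}

For a confidence level $\kappa\in(0,1)$, the representation of~\cite{RU02} reads
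\[
\mathrm{DCVaR}_\kappa(-V_T)=\min_{\alpha\in\mathbb{R}}\E\big[V_T+\alpha+(1-\kappa)^{-1}(-V_T-\alpha)^+\big].
\]
The theorem of~\cite{LMT} concerns a fixed $\alpha\le0$. We set
\[
a=-\alpha,\qquad c=(1-\kappa)^{-1}-1>0,\qquad
\cR(M)=\E\big[M-a+(1+c)(a-M)^+\big].
\]
Given a risk limit $K$ and a cap $B$, the problem is
\begin{equation}\label{pb:dynamic}
\max_{\beta\in\HH^2}\ \E[V_T]\qquad\text{subject to}\qquad \cR(V_T)\le K,\quad 0\le V_T\le B .
\end{equation}

\section{Resolution}\label{sec:resolution}

Let $\theta_t=\sigma_t^{-1}b_t$, which is bounded, and define
\[
D_t=e^{-\int_0^tr_s\,ds},\qquad
L_t=\exp\Big(-\int_0^t\theta_s^\top dW_s-\frac12\int_0^t|\theta_s|^2ds\Big),\qquad Z_t=D_tL_t .
\]
Under $d\widetilde\PP=L_T\,d\PP$, the process $\widetilde W_t=W_t+\int_0^t\theta_s\,ds$ is a Brownian motion. We write $Z=Z_T$ for the state-price density, which is positive and integrable. The following standard fact, proved in Appendix~\ref{app:replication}, serves only to pass between strategies and payoffs.

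\begin{proposition}\label{prop:replication}
A bounded $\cF_T$-measurable variable $M$ is the terminal wealth of some $\beta\in\HH^2$ if and only if $\E[ZM]=w_0$. In that case $\beta$ is unique, and
\begin{equation}\label{eq:replication}
D_tV_t=\E_{\widetilde\PP}[D_TM\mid\cF_t]=w_0+\int_0^tD_s(\beta_s\odot S_s)^\top\sigma_s\,d\widetilde W_s .
\end{equation}
\end{proposition}

\subsection{Optimal terminal wealth formulation}

Problem~\eqref{pb:dynamic} is thus equivalent to a static problem over $\cF_T$-measurable payoffs:
\begin{equation}\label{pb:static}
\max_M\ \E[M]\qquad\text{subject to}\qquad \cR(M)\le K,\quad \E[ZM]=w_0,\quad 0\le M\le B .
\end{equation}
For $z\in[0,\infty]$, let $H_0(z)=\PP(Z\le z)$ and $H_1(z)=\E[Z\ind{Z\le z}]$. The statement of \cite[Theorem~2.3]{LMT} uses $a$ as a level of wealth, the inverse function $H_1^{-1}$, and the number $1/H_1^{-1}(w_0/B)$. We spell out what this presupposes, and assume it throughout.

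\begin{asmp}\label{asmp:standing}
We have $0\le a\le B$ and $0<w_0<B\,\E[Z]$. For each $u\in(0,\E[Z])$, the equation $H_1(z)=u$ has exactly one solution, denoted by $H_1^{-1}(u)$.
\end{asmp}

We also set $H_1^{-1}(0)=0$ and $H_1^{-1}(\E[Z])=\infty$. Since $H_1$ skips no value, $Z$ has no atom.

\subsection{Comparison with a threshold payoff}

For thresholds $0\le x\le y\le\infty$, define
\begin{equation}\label{eq:payoff}
M_{x,y}=(B-a)\ind{Z\le x}+a\ind{Z\le y}.
\end{equation}
This payoff equals $B$ on $\{Z\le x\}$, $a$ on $\{x<Z\le y\}$, and $0$ on $\{Z>y\}$. The conditions $\cR(M_{x,y})=K$ and $\E[ZM_{x,y}]=w_0$ therefore read
\begin{align}
(B-a)H_0(x)+ca\big(1-H_0(y)\big)&=K,\label{eq:risk}\\
(B-a)H_1(x)+aH_1(y)&=w_0.\label{eq:budget}
\end{align}

\begin{proposition}\label{prop:comparison}
If $0\le x\le y\le\infty$ satisfy \eqref{eq:risk} and \eqref{eq:budget}, then $M_{x,y}$ is the almost surely unique solution of \eqref{pb:static}.
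\end{proposition}

Appendix~\ref{app:comparison} gives the proof.

\subsection{Values and uniqueness of the multipliers}

In~\cite{LMT} the thresholds are expressed through two Lagrange multipliers:
\begin{equation}\label{eq:multipliers}
x=\frac{1-\lambda}{\eta},\qquad y=\frac{1+c\lambda}{\eta}.
\end{equation}
Here this is only a change of variables. It maps $\{0<\lambda<1,\ \eta>0\}$ bijectively onto $\{0<x<y<\infty\}$, with inverse $\lambda=(y-x)/(y+cx)$, $\eta=(1+c)/(y+cx)$. It turns \eqref{eq:payoff}, \eqref{eq:risk} and \eqref{eq:budget} into formulas (2.7), (2.8) with equality, and (2.9) of~\cite{LMT}. In our notation, the bounds (2.10) and (2.11) of that paper are
\begin{align*}
\underline K&=\begin{dcases}
ca\Big(1-H_0\big(H_1^{-1}(w_0/a)\big)\Big)&\text{if } w_0<a\E[Z],\\
(B-a)H_0\Big(H_1^{-1}\Big(\frac{w_0-a\E[Z]}{B-a}\Big)\Big)&\text{if } w_0\ge a\E[Z],
\end{dcases}\\
\overline K&=(B-a)H_0\big(H_1^{-1}(w_0/B)\big)+ca\Big(1-H_0\big(H_1^{-1}(w_0/B)\big)\Big).
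\end{align*}

\begin{theorem}\label{th:main}
For $\underline K\le K\le\overline K$, problem \eqref{pb:static} has an almost surely unique solution $M^*$. It is a payoff $M_{x,y}$ satisfying \eqref{eq:risk} and \eqref{eq:budget}, with the following thresholds.
\begin{itemize}
\item[(i)] If $\underline K<K<\overline K$, they are given by \eqref{eq:multipliers} for the one and only pair $0<\lambda<1$, $\eta>0$ that satisfies \eqref{eq:risk} and \eqref{eq:budget}.
\item[(ii)] If $K=\underline K$ and $w_0=a\E[Z]$, then $x=0$ and $y=\infty$, so that $M^*$ is the risk-free payoff $a$.
\item[(iii)] If $K=\underline K$ and $w_0<a\E[Z]$, then $x=0$ and $y=H_1^{-1}(w_0/a)$. Equivalently, $\lambda=1$ and $\eta=1/\big((1-\kappa)H_1^{-1}(w_0/a)\big)$.
\item[(iv)] If $K=\underline K$ and $w_0>a\E[Z]$, then $x=H_1^{-1}\big(\frac{w_0-a\E[Z]}{B-a}\big)$ and $y=\infty$.
\item[(v)] If $K=\overline K$, then $x=y=H_1^{-1}(w_0/B)$. Equivalently, $\lambda=0$ and $\eta=1/H_1^{-1}(w_0/B)$.
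\end{itemize}
\end{theorem}

This is \cite[Theorem~2.3]{LMT}, with uniqueness of the payoff in every regime and without the restriction $\kappa>1/2$. The proof is in Appendix~\ref{app:main}. In the coordinates $(H_1(x),H_1(y))$, the budget equation describes a line segment. Its endpoints are the regimes (ii)--(v), and the intermediate value theorem gives (i).

\begin{rem}\label{rem:law}
The condition on $H_1$ cannot be dropped from the theorem. If $Z$ is constant, each $M_{x,y}$ is one of the constants $0,a,B$, and \eqref{eq:budget} has in general no solution. If $Z$ has no atom but its support has gaps, our proof applies unchanged, with any right inverse of $H_1$ on $(0,\E[Z])$, except for the uniqueness of $(\lambda,\eta)$. That claim is false when a threshold lies in a gap, since the threshold can then be moved without changing the payoff.
\end{rem}

\begin{rem}
In (ii) the investor holds $a$ zero-coupon bonds. The description in~\cite{LMT}, a portfolio made of the risk-free asset alone, must be read in this sense when $D_T$ is random. Indeed, the strategy $\beta=0$ ends at $w_0/D_T$, which in regime (ii) equals $a$ if and only if $D_T$ is deterministic.
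\end{rem}

\section{Market setting with deterministic Black--Scholes coefficients}\label{sec:bs}

The payoff \eqref{eq:payoff} is a sum of two digital options on $Z$. One hedging formula therefore covers the five regimes.

\begin{asmp}\label{asmp:deterministic}
The coefficients $r$, $\mu$, $\sigma$ are deterministic, and $\int_0^T|\theta_s|^2ds>0$.
\end{asmp}

Set $m(t)=-\int_t^T(r_s+\frac12|\theta_s|^2)\,ds$ and $\nu(t)=(\int_t^T|\theta_s|^2ds)^{1/2}$. Then $\ln Z$ is normal with mean $m(0)$ and variance $\nu^2(0)>0$, so the condition on $H_1$ in Assumption~\ref{asmp:standing} holds. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, extended by continuity to $\pm\infty$. For $z\in[0,\infty]$ and $\nu(t)>0$, put
\[
Y_z(t)=\frac{\ln(z/Z_t)-m(t)}{\nu(t)} .
\]

\begin{theorem}\label{th:bs}
Under Assumption~\ref{asmp:deterministic}, we have $H_0(z)=\Phi(Y_z(0))$ and $H_1(z)=D_T\Phi(Y_z(0)-\nu(0))$. Let $\underline K\le K\le\overline K$, and let $x,y$ be the thresholds of Theorem~\ref{th:main}. As long as $\nu(t)>0$, the optimal wealth and strategy of \eqref{pb:dynamic} are
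\begin{align}
V_t^*&=\frac{D_T}{D_t}\Big((B-a)\Phi\big(Y_x(t)-\nu(t)\big)+a\Phi\big(Y_y(t)-\nu(t)\big)\Big),\label{eq:V}\\
\beta_t^*\odot S_t&=\frac{D_T}{D_t\,\nu(t)}\Big((B-a)\varphi\big(Y_x(t)-\nu(t)\big)+a\varphi\big(Y_y(t)-\nu(t)\big)\Big)(\sigma_t\sigma_t^\top)^{-1}b_t .\label{eq:beta}
\end{align}
Once $\nu(t)=0$, we have $V^*_t=D_TM_{x,y}/D_t$ and $\beta^*_t=0$. The optimal value is
\begin{equation}\label{eq:value}
\E[V_T^*]=(B-a)\Phi\big(Y_x(0)\big)+a\Phi\big(Y_y(0)\big).
\end{equation}
\end{theorem}

\begin{proof}
The law of $\ln Z$ gives $H_0$, and hence \eqref{eq:value}. Next,
$\ln(Z/Z_t)=m(t)+\nu^2(t)-\int_t^T\theta_s^\top d\widetilde W_s$.
Under $\widetilde\PP$ the last integral is independent of $\cF_t$ and centered normal with variance $\nu^2(t)$. When $\nu(t)>0$, it follows that
\[
Q^z_t:=\widetilde\PP(Z\le z\mid\cF_t)=\Phi\big(Y_z(t)-\nu(t)\big).
\]
This gives $H_1(z)=D_TQ^z_0$. By \eqref{eq:replication}, $D_tV^*_t=D_T\big((B-a)Q^x_t+aQ^y_t\big)$, which is \eqref{eq:V}. As $Q^z$ is a $\widetilde\PP$-martingale, its It\^o expansion has no drift:
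\[
dQ^z_t=\nu(t)^{-1}\varphi\big(Y_z(t)-\nu(t)\big)\,\theta_t^\top d\widetilde W_t .
\]
Both sides vanish if $z\in\{0,\infty\}$. Identifying the integrand in \eqref{eq:replication} and using $(\sigma_t^\top)^{-1}\theta_t=(\sigma_t\sigma_t^\top)^{-1}b_t$ yields \eqref{eq:beta}. Finally, if $\nu(t)=0$, then $Z$ is $\cF_t$-measurable and $DV^*$ is constant on $[t,T]$.
\end{proof}

\begin{rem}
Since $D_T/D_t=e^{m(t)+\nu^2(t)/2}$, inserting the thresholds (i)--(v) gives the five parts of \cite[Theorem~3.4]{LMT}, with one correction. In part (v) we have $x=y$, so the coefficient is $B$. Formulas (3.12) and (3.13) of~\cite{LMT} print $B+\alpha$, which would give $V_0^*=(B+\alpha)w_0/B$.
\end{rem}

\section{Summary and limitations}\label{sec:summary}

The main theorem of~\cite{LMT} comes down to two facts. A threshold payoff is strictly cheaper than every other payoff in $[0,B]$ with no less mean and no more risk, and the risk of a threshold payoff varies continuously along the budget segment. Neither fact involves the dynamics of the market.

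Like the original theorem, ours concerns a fixed $\alpha$ and a limit $K\in[\underline K,\overline K]$. We do not revisit the numerical search for $\alpha$ or the behavior for large $B$. The passage to strategies still needs a complete market and unconstrained positions.

\appendix

\section{Proof of Proposition~\ref{prop:comparison}}\label{app:comparison}

In this appendix we compare a competitor with $M_{x,y}$ on each event $\{Z>z\}$, and then integrate in $z$ to compare their prices.

\begin{proof}
Write $N=M_{x,y}=f(Z)$, where $f(z)=(B-a)\ind{z\le x}+a\ind{z\le y}$ is nonincreasing with values in $\{0,a,B\}$. The payoff $N$ is feasible. Let $M$ be feasible with $\E[M]\ge\E[N]$. We must show that $M=N$ almost surely.

We have $\cR(M)=\E[M]+ca-(1+c)\E[M\wedge a]$, and likewise for $N$. Hence $\cR(M)\le K=\cR(N)$ forces $\E[M\wedge a]\ge\E[N\wedge a]$. As both payoffs lie in $[0,B]$, we get
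\begin{equation}\label{eq:levels}
\E[M\wedge k]\ge\E[N\wedge k]\qquad\text{for } k\in\{0,a,B\}.
\end{equation}

Fix $z>0$ and let $k=f(z)$. Then $N\wedge k=N$ on $\{Z>z\}$ and $N\wedge k=k$ on $\{Z\le z\}$, so
\begin{equation}\label{eq:identity}
(M-N)\ind{Z>z}=(M\wedge k-N\wedge k)
+\underbrace{(M-k)^+\ind{Z>z}+(k-M)^+\ind{Z\le z}}_{\Delta_z\ \ge\ 0}.
\end{equation}
Take expectations, use \eqref{eq:levels}, and integrate in $z$. Fubini's theorem applies because $|M-N|\le B$ and $\E[Z]<\infty$, and it gives
\[
\E\int_0^\infty\Delta_z\,dz\ \le\ \int_0^\infty\E\big[(M-N)\ind{Z>z}\big]\,dz\ =\ \E[Z(M-N)]\ =\ 0 .
\]
Thus, almost surely, $M\le f(z)$ for almost every $z\in(0,Z)$, and $M\ge f(z)$ for almost every $z>Z$. Since $Z$ has no atom, almost surely $Z\notin\{x,y\}$, and then $f$ is constant near $Z$. Hence $M=f(Z)=N$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

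By Proposition~\ref{prop:comparison}, it remains to solve \eqref{eq:risk} and \eqref{eq:budget}, and to check in regime (i) that the solution is unique.

\begin{proof}
For $0\le u\le v\le\E[Z]$, take $x=H_1^{-1}(u)$ and $y=H_1^{-1}(v)$. With $h=H_0\circ H_1^{-1}$, the two equations become
\[
G(u,v):=(B-a)h(u)+ca\big(1-h(v)\big)=K,\qquad (B-a)u+av=w_0 .
\]
The second equation is linear, and it holds at the points
\[
\underline p=\begin{dcases}
(0,\ w_0/a)&\text{if } w_0<a\E[Z],\\
\Big(\frac{w_0-a\E[Z]}{B-a},\ \E[Z]\Big)&\text{if } w_0\ge a\E[Z],
\end{dcases}
\qquad\qquad
\overline p=\Big(\frac{w_0}{B},\ \frac{w_0}{B}\Big).
\]
By definition, $G(\underline p)=\underline K$ and $G(\overline p)=\overline K$. This proves (ii)--(v).

Now let $\underline K<K<\overline K$. Then $0<a<B$, since the two bounds coincide for $a\in\{0,B\}$. The function $h$ is continuous. Indeed, for $u<u'$, the increment $h(u')-h(u)$ is the probability of an event on which $Z$ has integral $u'-u$, so it is at most $\PP(Z\le\varepsilon)+(u'-u)/\varepsilon$ for every $\varepsilon>0$. By the intermediate value theorem, $G=K$ at some point $(u,v)$ of the open segment from $\underline p$ to $\overline p$. We have $u<v$ at $\underline p$, and $0<u=v<\E[Z]$ at $\overline p$, so this point satisfies $0<u<v<\E[Z]$. Therefore $0<x<y<\infty$, that is, $0<\lambda<1$ and $\eta>0$.

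By Proposition~\ref{prop:comparison}, any other solution $(x',y')$ of the two equations gives the same payoff $M^*$. Since $0<a<B$, this payoff determines
\[
H_1(x')=\E[Z\ind{M^*=B}]=u,\qquad H_1(y')=\E[Z\ind{M^*>0}]=v .
\]
Hence $(x',y')=(x,y)$, and the pair $(\lambda,\eta)$ is unique. This proves (i).
\end{proof}

\section{Proof of Proposition~\ref{prop:replication}}\label{app:replication}

This appendix checks that the usual replication argument respects the class $\HH^2$. We use the Burkholder--Davis--Gundy (BDG) inequalities and the representation theorem under $\widetilde\PP$ \cite[Section~1.6]{KS}: every $\widetilde\PP$-martingale of $(\cF_t)$ is a constant plus a stochastic integral against $\widetilde W$.

\begin{proof}
The coefficients are bounded, so the suprema over $[0,T]$ of $L^{\pm1}$ and $(S^i)^{\pm1}$ have moments of all orders. In particular, having moments of all orders means the same under $\PP$ and under $\widetilde\PP$. By \eqref{eq:wealth}, $D_tV_t=w_0+\int_0^t\psi_s^\top d\widetilde W_s$ with $\psi=D\sigma^\top(\beta\odot S)$. If $\beta\in\HH^2$, then for some constant $C$,
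\[
\E_{\widetilde\PP}\Big[\Big(\int_0^T|\psi_t|^2dt\Big)^{1/2}\Big]
\le C\,\E\Big[L_T\sup_t|S_t|\Big(\int_0^T|\beta_t|^2dt\Big)^{1/2}\Big],
\]
which is finite by the Cauchy--Schwarz inequality. By BDG, $DV$ is a $\widetilde\PP$-martingale. This gives $\E[ZV_T]=w_0$ and \eqref{eq:replication}. It also shows that $V_T$ determines $\psi$, and hence $\beta$, up to a $dt\otimes d\PP$-null set.

Conversely, let $M$ be bounded with $\E[ZM]=w_0$, and write $\E_{\widetilde\PP}[D_TM\mid\cF_t]=w_0+\int_0^t\psi_s^\top d\widetilde W_s$. This martingale is bounded, so $\int_0^T|\psi_t|^2dt$ has moments of all orders by BDG. The strategy defined by $\beta\odot S=D^{-1}(\sigma^\top)^{-1}\psi$ has terminal wealth $M$. It belongs to $\HH^2$ by H\"older's inequality, and so does the holding $(V-\beta^\top S)/S^0$ in the risk-free asset.
\end{proof}

\end{document}
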